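# Sorting Recovers a Ranking Optimally, up to a Constant Factor, in Every Metric

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the recovery, up to a distortion, of the ranking of an exchangeable data vector observed in isotropic Gaussian noise. The distortion is measured by an arbitrary metric on rankings that does not depend on how the items are labeled. First, it is shown that there is an absolute constant $C$ with the following property: if some decoder achieves distortion $\ell$ with error probability $\varepsilon$, then sorting the observations achieves distortion $C\ell$ with error probability at most $C\varepsilon$. The constant does not depend on the dimension, the noise level, the data distribution or the metric. Then, it is shown that neither factor can be removed. In particular, under the Hamming distance, sorting can fail with probability close to one at a threshold where another decoder succeeds with probability close to one. This disproves the exact optimality stated in [Jeong, Cardone and Dytso, ISIT 2022].**

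## I. Introduction

The simplest way to rank items from noisy measurements is to sort the measurements. This rule, called the *linear decoder* $\phi_{\rm lin}$, uses no information about the data distribution, the noise level or the cost of an error. It is natural to ask how much a decoder could gain from such information.

For exchangeable data in isotropic Gaussian noise, nothing is gained when the ranking must be recovered exactly [2], [3]. Jeong, Cardone and Dytso [1] introduced an approximate problem, in which the error probability $P_e(\phi,\mathsf d,\ell)$ is the probability that the decoder $\phi$ misses the true ranking by more than $\ell$ in a distance $\mathsf d$. They stated that $\phi_{\rm lin}$ is optimal for every $\mathsf d$ and $\ell$.

We show that this statement is false, but that for metrics it is true up to an absolute constant. Our main result (see Section III) is that

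$$P_e(\phi_{\rm lin},\mathsf d,C\ell)\le C\,P_e(\phi,\mathsf d,\ell)$$

for every relabeling-invariant metric $\mathsf d$, every $\ell$ and every decoder $\phi$, even one that knows the unordered data values. We then show (see Section IV) that neither occurrence of $C$ can be replaced by $1$.

The difficulty is that the output of $\phi_{\rm lin}$ is the mode of the posterior distribution. The mode can have exponentially small mass, and a general metric gives no evident reason for it to lie near typical posterior samples. The proof writes the permutation that sorts the observations as a product of boundedly many permutations that no decoder can detect.

### A. Related Work

Sorting is exactly optimal for losses that cannot decrease when a correctly ordered pair is transposed. This follows from the work of Eaton [4] and of Hollander, Proschan and Sethuraman [5]. It covers Kendall's tau and Spearman's distances, but not the Hamming, Cayley or Ulam distances (see [6, Ch. 6] for definitions). The expected Hamming loss was studied for broken samples in [7], [8], where the best pairing is already distinguished from the most likely one. The posterior of a one-dimensional matching was recently analyzed in [9], and minimax rates for particular ranking losses were found in [10]. Oracles that know the unordered data are a standard benchmark in compound decision theory [11], [12]. We know of no earlier dimension-free guarantee for sorting that is valid for general metrics.

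The proof borrows three ideas. Lemma 1 adapts Li's solution [13] of the fractional version of Talagrand's discrete convexity problem, which builds on the spectral method of [14]. Appendix B uses a coordinate-by-coordinate comparison in the style of [15]. Appendix D uses path switching as in [16].

## II. Notation and Problem Formulation

### A. Notation and Definitions

We write $[m:m']$ for the integers from $m$ to $m'$, and $\langle m,m'\rangle$ for the integers between $m$ and $m'$ inclusive, in either order. Permutations are multiplied by composition, $e$ is the identity, and $\mathrm{Sym}(A)$ is the group of permutations supported on $A$. The ranking $r_{\mathbf y}$ of $\mathbf y\in\mathbb R^n$ is the permutation that maps $i$ to the rank of $y_i$. With $\mathbf y\pi=(y_{\pi(1)},\dots,y_{\pi(n)})$, we have $r_{\mathbf y\pi}=r_{\mathbf y}\pi$.

A *monotone cycle* is an increasing cycle $(j_1\,j_2\cdots j_r)$, with $j_1<\dots<j_r$, or its inverse. Its *span* is $[j_1:j_r]$. The word "bounded" always means bounded by an absolute constant.

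**Definition 1.** *An invariant metric is a pseudometric $\mathsf d$ on the permutations of $[1:n]$ such that $\mathsf d(u\pi,v\pi)=\mathsf d(u,v)$ for all $u,v,\pi$. We write $\|\pi\|=\mathsf d(e,\pi)$.*

The invariance is assumption A2 of [1]. It gives $\|\pi^{-1}\|=\|\pi\|$ and $\|\pi\rho\|\le\|\pi\|+\|\rho\|$.

### B. Preliminaries and Known Results

We use four standard facts.

**F1:** Every cycle is a product of two involutions of its support.

**F2:** If $|A\cap B|\ge c|A\cup B|>0$, then every element of $\mathrm{Sym}(A\cup B)$ is a product of $O(1/c)$ elements of $\mathrm{Sym}(A)\cup\mathrm{Sym}(B)$. (Move the points destined for $A\setminus B$ through $A\cap B$, in rounds of $|A\cap B|$.)

**F3:** If nonnegative numbers with average $B$ are arranged in uniformly random order, then the expected product over $s$ given positions is at most $B^s$ (Maclaurin's inequality).

**F4:** Call a directed multigraph *balanced* if in-degree equals out-degree at every vertex. Its edges can be split into two balanced graphs, each having at most half of every degree, rounded up. A family of intervals can be split into two families, each covering every point at most half as often, rounded up. Both facts follow from total unimodularity [17].

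We also need a covering lemma. In a finite product of countable probability spaces, a *request* $\gamma$ prescribes values of positive probability for a set of $|\gamma|$ coordinates. Let $\Gamma$ be a random family of requests on disjoint sets. For a set $T$ of coordinates, put $Z_T=0$ unless every coordinate in $T$ is prescribed. In that case, put

$$Z_T=\prod_{\gamma\in\Gamma:\ \gamma\text{ meets }T}2^{|\gamma|}\ \prod_{i\in T}\frac1{p_i},$$

where $p_i$ is the probability of the value prescribed at $i$.

**Lemma 1.** *Let $\mathcal D$ be a fixed set of probability $1-\delta$. Suppose that $\mathbb E Z_T\le1$ for all $T\neq\emptyset$. Then, with probability at least $1-2\delta$, there are $\omega,\omega'\in\mathcal D$ such that each request in $\Gamma$ is satisfied by $\omega$ or by $\omega'$.*

The proof is in Appendix A.

### C. Approximate Ranking Recovery

The observation is $\mathbf Y=\mathbf X+\mathbf N$. The vector $\mathbf X\in\mathbb R^n$ is exchangeable with almost surely distinct entries, and $\mathbf N\sim\mathcal N(\mathbf 0_n,\sigma^2I_n)$ is independent of $\mathbf X$. As in [1],

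$$P_e(\phi,\mathsf d,\ell)=\Pr\big(\mathsf d(r_{\mathbf X},\phi(\mathbf Y))>\ell\big),\qquad \phi_{\rm lin}(\mathbf y)=r_{\mathbf y}.$$

By scaling, we take $\sigma=1$. Condition on the order statistics $x_1<\dots<x_n$ of $\mathbf X$. Then $(r_{\mathbf X},\mathbf Y)$ has the law of $(R,(\mathbf x+\mathbf N)R)$, where $R$ is an independent uniform permutation. An optimal decoder $\phi_{\mathbf x}$ for this conditional problem can be chosen on increasing vectors and extended by $\phi_{\mathbf x}(\mathbf y\pi)=\phi_{\mathbf x}(\mathbf y)\pi$. Its error probability is

$$\varepsilon=\Pr\big(\|\phi_{\mathbf x}(\mathbf x+\mathbf N)\|>\ell\big).$$

The average of $\varepsilon$ over $\mathbf x$ is at most $P_e(\phi,\mathsf d,\ell)$ for every $\phi$, even if $\phi$ is given $\mathbf x$. It is therefore enough to prove, for each $\mathbf x$, that

$$\Pr\big(\|r_{\mathbf x+\mathbf N}\|>C\ell\big)\le C\varepsilon.\tag{1}$$

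## III. Near-Optimal Decoder for Approximate Recovery

In the proof of (1), $\mathbf x$ is fixed, $\mathbf Y=\mathbf x+\mathbf N$, and the elements of $[1:n]$ are called *labels*.

**Definition 2.** *A random permutation $\pi$ is cheap if $\Pr(\|\pi\|>C'\ell)\le C'\varepsilon$ for an absolute constant $C'$.*

Inverses and bounded products of cheap permutations are cheap. Our goal is to show that $r_{\mathbf Y}$ is cheap. The random objects in the lemmas below may depend on $\mathbf Y$ and on additional randomness in any way.

**Lemma 2.** *Let $\zeta$ be a random variable, and let $\mathcal H(\zeta)$ be a set of permutations that preserve the conditional law of $\mathbf Y$ given $\zeta$. With probability at least $1-2\varepsilon$, every $\pi\in\mathcal H(\zeta)$ has $\|\pi\|\le2\ell$.*

*Proof:* By Markov's inequality, $\Pr(\|\phi_{\mathbf x}(\mathbf Y)\|>\ell\mid\zeta)<1/2$ with probability at least $1-2\varepsilon$. In that case, for each $\pi\in\mathcal H(\zeta)$ there is a $\mathbf y$ with $\|\phi_{\mathbf x}(\mathbf y)\|\le\ell$ and $\|\phi_{\mathbf x}(\mathbf y)\pi\|\le\ell$. The triangle inequality gives the claim. ■

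Let $a(i)=\lfloor x_i\rfloor$.

**Lemma 3.** *Let $v:[1:n]\to\mathbb Z$ be random, and give label $i$ the weight $\xi_i=\exp\big((|v(i)-a(i)|+1)^2/2\big)$. Suppose that $\mathbb E\prod_{i\in T}\xi_i\le B^{|T|}$ for all $T$, with $B$ bounded. Then every random $\pi$ with $v\circ\pi=v$ is cheap.*

*Proof:* On $[b,b+1)$, the density of $Y_i$ is at least

$$p_{i,b}=(2\pi)^{-1/2}e^{-(|b-a(i)|+1)^2/2}.$$

We can therefore generate a copy of $\mathbf Y$ from independent marks $\omega_i\in\mathbb Z\cup\{*\}$, where $\omega_i=b$ has probability $p_{i,b}$ and makes $Y_i$ uniform on $[b,b+1)$. Let $\mathcal D$ be the set of $\omega$ for which all permutations that only exchange labels with equal integer marks have norm at most $2\ell$. By Lemma 2, $\Pr(\mathcal D)\ge1-2\varepsilon$.

By **F1**, we may assume that $\pi$ is an involution. Color its transpositions independently and uniformly with $q=\lceil 12B\rceil^2$ colors. For each transposition $(i\,j)$ of a given color, request $\omega_i=\omega_j=v(i)$. Then

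$$\mathbb EZ_T\le\big(4\sqrt{2\pi}\,B\,q^{-1/2}\big)^{|T|}\le1.$$

By Lemma 1, the product of the transpositions of this color has norm at most $4\ell$ with probability at least $1-4\varepsilon$. ■

We next partition the labels according to the geometry of $\mathbf x$. A *class* is a nonempty set $\{i:a(i)=a\}$. We identify it with the integer $a$ and denote its size by $n_a$. A class $b$ *dominates* a class $a\ne b$ if

$$n_a\le n_b\,e^{-(|a-b|+2)^2/2}.$$

The *star* $S(b)$ is the longest run of consecutive classes that contains $b$ and whose other members are dominated by $b$. Among the stars that are maximal under inclusion, choose a minimal family covering all classes. List it from left to right as $S_k=S(b_k)$, $k=1,2,\dots$

Minimality gives $S_k\cap S_{k+2}=\emptyset$. Moreover, $b_k<b_{k+1}$, since otherwise these two classes would dominate each other. We can thus partition the classes into runs $C_1,C_2,\dots$, called *cells*, with

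$$b_k\in C_k\subseteq S_k\subseteq C_{k-1}\cup C_k\cup C_{k+1}.\tag{2}$$

We also regard $C_k$ as an interval of labels, and $|C_k|$ is its number of labels.

**Lemma 4.** *Every random permutation that preserves each cell is cheap.*

*Proof:* Permutations that preserve each class are cheap, by Lemma 3 with $v=a$. In $C_k$, fewer than $n_{b_k}/2$ labels lie outside the class $b_k$. Match them injectively and uniformly at random to labels in $b_k$, independently over $k$, and let $\iota$ exchange all matched pairs.

Put $v(\iota(j))=a(j)$ for each label $j$ outside the classes $b_k$, and $v=a$ elsewhere. The average weight in $b_k$ is at most $e^{1/2}+2\sum_{s\ge1}e^{-s-3/2}<2$. Hence $\iota$ is cheap, by **F3** and Lemma 3. Finally, apply **F2** in all cells simultaneously, with $A$ the class $b_k$ and $B=\iota(A)$. ■

For $y\in\mathbb R$, let $k(y)$ be the largest $k$ such that the first class of $C_k$ is at most $y$, with $k(y)=1$ if there is none. Note that $i\in C_{k(x_i)}$.

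**Definition 3.** *The target $t(i)$ is the label nearest to $i$ in the union of the cells $C_k$ with $|k-k(Y_i)|\le3$. The hop of $i$ is $H_i=\langle i,t(i)\rangle$.*

The target is nondecreasing in both $i$ and $Y_i$. Since distinct classes are distinct integers,

$$|a(m)-a(i)|\le\max\{0,|N_i|-2\}\quad\text{for all }m\in H_i.$$

The $N_i$ are independent and $\mathbb E\,e^{(|N_i|-1)^2/2}<\infty$. Thus Lemma 3, with $v(i)=a(m_i)$, gives the following property.

**(H)** *If a point $m_i\in H_i$ is chosen for each $i$, then every random permutation that preserves the map $i\mapsto m_i$ is cheap.*

**Definition 4.** *Let $K=768$, $L=110$, and $\mu_{i,j}=k(x_i+jN_i/K)$ for $j\in[0:K]$. A cell is special for $i$ if its index is within $L$ of some $\mu_{i,j}$. A set of cells or labels is inner for $i$ if it lies in one run of consecutive non-special cells with indices between $\mu_{i,0}$ and $\mu_{i,K}$.*

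The next lemma, proved in Appendix B, is the main probabilistic step.

**Lemma 5.** *Consider a random family of disjoint monotone cycles, each assigned to a label called its owner. Suppose that the spans of the cycles owned by $i$ are pairwise disjoint and that each is inner for $i$. Then the product of the cycles is cheap.*

Call an interval $I$ of labels *full* if there are $c\in I$ and distinct labels $i_m$, for $m\in I\setminus\{c\}$, such that $\langle m,c\rangle\subseteq H_{i_m}$. A subinterval of a full interval is full: replace $c$ by the nearest point of the subinterval.

**Lemma 6.** *For any random family of disjoint full intervals $I$, every random element of $\prod_I\mathrm{Sym}(I)$ is cheap.*

*Proof:* By **F1** and Lemma 4, it suffices to treat an involution and intervals that meet at least two cells. Each cell meets at most two such intervals. For a transposition $(m\,m')$ in $I$, name its points so that $m'\ne c$. Put $i'=i_{m'}$ and $i=i_m$, with $i=i'$ if $m=c$.

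If $I$ is inner for $i$ or for $i'$, let such a label own the transposition. A label owns at most one transposition per interval, so Lemma 5 handles all of these.

For each remaining transposition, $I$ meets $H_i$ and is not inner for $i$. Hence $I$ meets one of the boundedly many special cells of $i$, and likewise for $i'$. Each label therefore occurs in boundedly many of the sets $\{m,m',i,i'\}$. We split the transpositions into boundedly many families within which these sets are disjoint.

The transpositions $(m\,i)$, $(i\,i')$ and $(i'\,m')$, some possibly trivial, exchange labels whose hops share the point $m$, $c$ and $m'$, respectively. By **(H)**, within a family, any product of transpositions of one of these three kinds is cheap. Since the three connect $m$ to $m'$, the transposition $(m\,m')$ is a word of bounded length in them. ■

The last two lemmas deal with the long-range and the short-range errors of sorting. They are proved in Appendices C and D.

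**Lemma 7.** *Let $w$ rank the labels by $t(i)$, with ties broken by $Y_i$. Then $w$ is cheap.*

Call a ranking $u$ *consistent* if $i<j$ and $u(i)>u(j)$ imply $Y_i>Y_j$.

**Lemma 8.** *Let $W_s$ be fixed disjoint intervals of at most $14$ cell indices. Let $B_s\subseteq\{i:k(Y_i)\in W_s\}$ be random sets, and let $u$ be a random consistent ranking. Then the permutation $\rho\in\prod_s\mathrm{Sym}(B_s)$ for which $u\rho^{-1}$ is increasing on every $B_s$ is cheap.*

We can now prove the main result.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n$, all $\sigma>0$, every exchangeable $\mathbf X$ with almost surely distinct entries, every invariant metric $\mathsf d$, every $\ell\ge0$ and every decoder $\phi$,*

$$P_e(\phi_{\rm lin},\mathsf d,C\ell)\le C\,P_e(\phi,\mathsf d,\ell).\tag{3}$$

*This holds even if $\phi$ is given the order statistics of $\mathbf X$.*

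*Proof:* We prove (1). Let $\kappa(i)$ be the index of the cell containing $t(i)$, so that $|\kappa(i)-k(Y_i)|\le3$. Let $u$ rank the labels by $P(i)=\lfloor\kappa(i)/8\rfloor$, with ties broken by $Y_i$. By the monotonicity of the target, $r_{\mathbf Y}$, $u$ and $w$ are all consistent.

The rankings $u$ and $w$ give the same set of ranks to each $B_s=\{i:P(i)=s\}$. They therefore coincide once each is made increasing on every $B_s$. On $B_s$ we have $k(Y_i)\in[8s-3:8s+10]$, and these intervals are disjoint for $s$ of a given parity. Lemma 8, applied to $u$ and $w$ and to both parities, shows that $w^{-1}u$ is cheap. By Lemma 7, $u$ is cheap.

Now let $B'_s=\{i:k(Y_i)\in[8s-4:8s+3]\}$. On $B'_s$ we have $P(i)\in\{s-1,s\}$. Hence both $u$ and $r_{\mathbf Y}$ place $B'_s$ below $B'_{s'}$ whenever $s<s'$, and they give the same set of ranks to each $B'_s$. By Lemma 8, $u^{-1}r_{\mathbf Y}$ is cheap. Thus $r_{\mathbf Y}$ is cheap, which is (1). ■

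**Remark 1.** *The constant given by the proof is very large, and we have not tried to optimize it.*

**Remark 2.** *Theorem 1 fails for general symmetric unimodal noise. Let $\mathbf X$ be uniform on $\{(0,1),(1,0)\}$ and consider exact recovery. Let each noise entry be $\mathcal N(0,s^2)$ with probability $1-p$ and $\mathcal N(0,s^{-2})$ otherwise. As $s\to0$, the error probability of sorting tends to $p-p^2/2$. A decoder that looks for an entry near $0$ or $1$ has limiting error probability at most $p^2$.*

The theorem also controls the average distortion.

**Corollary 1.** *Under the assumptions of Theorem 1, for every $q>0$,*

$$\mathbb E\big[\mathsf d(r_{\mathbf X},r_{\mathbf Y})^q\big]\le C^{q+1}\,\mathbb E\big[\mathsf d(r_{\mathbf X},\phi(\mathbf Y))^q\big].$$

*Proof:* Multiply (3) by $q\ell^{q-1}$ and integrate over $\ell>0$. ■

## IV. $\phi_{\rm lin}$ versus an Optimal Decoder

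We now show that neither factor in (3) can be removed, however large the other one is. Let $\mathsf d_H(u,v)=|\{i:u(i)\ne v(i)\}|$ be the Hamming distance.

**Theorem 2.** *(a) There is $\gamma>1$ such that, for every $\delta>0$, some $n$, exchangeable $\mathbf X$, threshold $\ell$ and decoder $\phi$ satisfy*

$$P_e(\phi,\mathsf d_H,\ell)\le\delta,\qquad P_e(\phi_{\rm lin},\mathsf d_H,\gamma\ell)\ge1-\delta.$$

*(b) For $n=3$ and every $\gamma\ge1$, some exchangeable $\mathbf X$, invariant metric $\mathsf d$ and decoder $\phi$ satisfy $P_e(\phi_{\rm lin},\mathsf d,\gamma)>P_e(\phi,\mathsf d,1)$.*

*Proof:* Let $\mathbf X=\mathbf xR$ with $R$ uniform. Given $\mathbf Y=\mathbf y$, the probability of $R=\pi$ is proportional to $\exp(\sum_jx_{\pi(j)}y_j)$. Take $\mathbf x=s\boldsymbol\alpha$ and $\mathbf y=s\boldsymbol\beta$, with $\boldsymbol\alpha,\boldsymbol\beta$ nondecreasing, and let $s\to\infty$.

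By the rearrangement inequality, the posterior tends to the uniform law on those $\pi$ that map exactly $|A\cap B|$ points of $B$ into $A$, for all level sets $A$ of $\boldsymbol\alpha$ and $B$ of $\boldsymbol\beta$. By symmetry,

$$\Pr(R(j)=i\mid\mathbf y)\to\frac{|A\cap B|}{|A|\,|B|},\qquad i\in A,\ j\in B.\tag{4}$$

By continuity, a strict inequality between sums of these limits persists for some strictly increasing $\mathbf x$ and an open set of strictly increasing $\mathbf y$.

(a) Take

$$\boldsymbol\alpha=(1,1,1,2,2,2,3,3,3,4,4),\qquad\boldsymbol\beta=(1,1,2,2,2,3,3,3,4,4,4).$$

Sorting gives the items $3,6,9$ the ranks $3,6,9$. By (4), the expected number of correct ranks among them tends to $3/9$. Giving them the ranks $6,9,3$ yields $2/9+2/9+0=4/9$. Hence, for some $\mathbf x\in\mathbb R^{11}$, the least expected Hamming distortion $h_0>0$ is smaller than the expected distortion $h_1$ of sorting. Fix $\gamma>1$ with $\gamma^2h_0<h_1$.

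Now let $\mathbf X$ be a uniformly permuted concatenation of $M$ translates of $\mathbf x$. Place them so far apart that the observations from different translates stay separated with probability at least $1-\delta/2$. Let $\phi$ split the sorted observations into groups of $11$ and minimize the expected distortion in each. When the translates stay separated, the two distortions coincide with sums of $M$ independent bounded variables with means $h_0$ and $h_1$. For $\ell=\gamma h_0M$ and $M$ large, the claim follows from the law of large numbers.

(b) Let $\mathsf d(u,v)=\mathbb 1\{u\ne v\}+\gamma\,\mathbb 1\{u^{-1}(2)\ne v^{-1}(2)\}$. At both thresholds, an error means that the wrong item is declared to be the median. Take $\boldsymbol\alpha=(1,1,2)$ and $\boldsymbol\beta=(1,2,2)$. By (4), the middle observation comes from the median with limiting probability $1/4$, and the smallest observation with limiting probability $1/2$. So sorting is strictly suboptimal. ■

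**Remark 3.** *Theorem 2 contradicts [1, Theorem 1]. The gap is in [1, Lemma 1], which only requires the ball around the output to contain the most probable ranking. An optimal decoder must maximize the posterior mass of the whole ball. The low-noise analysis in [1] does not use that lemma.*

## Appendix A: Proof of Lemma 1

Let $f=\mathbb 1_{\mathcal D}=\sum_Tf_T$ be the orthogonal (Hoeffding) decomposition, in which $f_T$ depends only on the coordinates in $T$ and has mean zero in each of them. Fix $\Gamma$. On the coordinates of $\gamma$, let $\mu_\gamma$ be the product law and $\nu_\gamma$ the point mass at the prescribed values. The signed measure

$$\nu_\gamma\otimes\mu_\gamma+\mu_\gamma\otimes\nu_\gamma-\nu_\gamma\otimes\nu_\gamma=\mu_\gamma\otimes\mu_\gamma-(\nu_\gamma-\mu_\gamma)\otimes(\nu_\gamma-\mu_\gamma)$$

is supported on pairs in which at least one member satisfies $\gamma$. Take the product of these measures, with two independent copies of all other coordinates. If no suitable pair $\omega,\omega'$ exists, then $f(\omega)f(\omega')$ integrates to zero. This reads

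$$0=\sum_{\Delta\subseteq\Gamma}(-1)^{|\Delta|}A_\Delta^2,\qquad A_\Delta=\sum_{T}f_T(v).$$

Here $v$ denotes the prescribed values, and $T$ ranges over the sets of prescribed coordinates that meet exactly the requests in $\Delta$.

We have $A_\emptyset=1-\delta$. The sum $A_\Delta$ has at most $\prod_{\gamma\in\Delta}2^{|\gamma|}$ terms, and $f_T(v)^2\prod_{i\in T}p_i\le\|f_T\|_2^2$. By the Cauchy–Schwarz inequality, the absence of a suitable pair implies

$$(1-\delta)^2\le\sum_{T\ne\emptyset}Z_T\|f_T\|_2^2.$$

The right side has expectation at most $\mathrm{Var}(f)=\delta(1-\delta)$. The failure probability is thus at most $\min\{1,\delta/(1-\delta)\}\le2\delta$. ■

## Appendix B: Proof of Lemma 5

By treating the two orientations separately, we may assume that all cycles are increasing. An increasing cycle is the product of the increasing cycle on its first label in each cell and a permutation that preserves the cells. By Lemma 4, we may thus assume that each cycle has at most one label per cell.

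The *type* $\tau$ of a nontrivial cycle is its set of $r\ge2$ cells. The *width* $\lambda_\tau\ge1$ is the difference between the largest and smallest classes in these cells. We have $r\le2\lambda_\tau$. A given cell belongs to at most $4^\lambda$ types of width $\lambda$.

**Step 1: Inner cells are crossed by few hops.** We construct $\Lambda_i\ge0$, depending only on $N_i$, with two properties. First, any cycles whose spans are disjoint and inner for $i$ have widths satisfying

$$\sum\lambda^2\le\Lambda_i/48.\tag{5}$$

Second, for every $k$,

$$\sum_i\mathbb E\big[e^{\Lambda_i}\mathbb 1\{C_k\text{ is inner for }i\}\big]\le|C_k|.\tag{6}$$

Let $D=|N_i|$. We describe the case $N_i>0$; the other case is its mirror image. Let $a_0=a(i)$, and let $a_{j+1}$ be the first class to the right of $S(a_j)$, as long as there is one. With step lengths $g_j=a_{j+1}-a_j$,

$$n_{a_{j+1}}>n_{a_j}e^{-(g_j+2)^2/2}.\tag{7}$$

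This sequence visits every $S_k$ that lies to the right of $a_0$. Indeed, if $a_j$ is its last term to the left of $S_k$, then $S(a_j)$ cannot contain the maximal star $S_k$, so $a_{j+1}\in S_k$.

Keep only the steps that end at or before $Y_i$. Their total length is at most $D+1$. Let $E$ be the total length of those with $g_j\le D/K$, and put $\Lambda_i=ED/8$.

Suppose that there is an inner cell between $\mu=\mu_{i,j-1}$ and $\mu'=\mu_{i,j}$. By (2), the stars $S_{\mu+2}$ and $S_{\mu'-2}$ lie between $x_i+(j-1)D/K$ and $x_i+jD/K$. The steps from the first of these stars to the second cover all inner cells between $\mu$ and $\mu'$. Their total length is at most $D/K$ and at least $\mu'-\mu-6\ge200$.

Consequently, every inner type has width at most $D/K$. Each cell meets at most two of the disjoint spans, so the widths sum to at most $2E$. This gives $\sum\lambda^2\le2ED/K$, which is (5).

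If $C_k$ is inner, then $E\ge200$ and $D\ge199$. Moreover,

$$\sum g_j^2\le(D+1-E)^2+ED/K\le(D+1)^2-ED/2.$$

Since $(g+2)^2\le g^2+8g$ for $g\ge1$, we get $\frac12\sum(g_j+2)^2\le D^2/2+6D-ED/4$. Every class in $S_k$ has size at most $n_{b_k}\le|C_k|$. Hence (7) gives

$$n_{a(i)}\,e^{-D^2/2}\,e^{\Lambda_i}\le|C_k|\,e^{6D-ED/8}\le|C_k|\,e^{-19D}.$$

Also $|a(i)-b_k|\le D+1$. The left side of (6) is therefore at most $|C_k|\int_{|z|\ge199}(2|z|+3)e^{-19|z|}\,\mathrm dz\le|C_k|$.

**Step 2: A supply of cycles of small norm.** This step uses an auxiliary copy of $\mathbf Y$. Independently of it and of each other, the labels pick at most one type each. A type $\tau$ that contains the cell of the label is picked with probability $8^{-\lambda_\tau}$. For each $\tau$, use a fixed rule to form and number as many disjoint tuples $j_1<\dots<j_r$ as possible, with one label that picked $\tau$ from each cell of $\tau$.

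For such a tuple and $s\in[0:r-1]$, put $c_s=(j_1\,j_2)(j_2\,j_3)\cdots(j_s\,j_{s+1})$. Then $c_0=e$, and $c_{r-1}$ is the increasing cycle on the tuple. For $j$ in the tuple, let the $z_j$ be independent and uniform on $[a(j),a(j)+1)$.

Since $\sum_j|a(c_s(j))-a(j)|\le2\lambda_\tau$, the Gaussian density of the tuple at $\mathbf zc_s$ is at least $p_\tau=e^{-10\lambda_\tau^2}$. Its observations can therefore be generated as a mixture. With probability $p_\tau$ the tuple is *active*, and its observations equal $\mathbf zc_s$ for an independent uniform *state* $s$. Independently, *select* each active tuple with probability $1/r$. We claim:

**(S)** *With probability at least $1-5\varepsilon$, the product of the increasing cycles on any subset of the selected tuples has norm at most $10\ell$.*

Condition on everything except the states and the selection. The vector $\mathbf s$ of states is uniform on a box. Let $\mathcal B$ be the set of state vectors for which $\|\phi_{\mathbf x}(\mathbf Y)\|>5\ell$, and let $\mathcal B^+$ be its neighborhood of radius $1$ in the maximum norm.

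Pairing the states as $\{0,1\},\{2,3\},\dots$ in every coordinate partitions the box into subcubes. So does the pairing $\{0\},\{1,2\},\dots$ Within a subcube, flipping a coordinate permutes $\mathbf Y$ by a fixed transposition, so Lemma 2 applies to both partitions. Every neighbor of $\mathbf s$ is reached by one product of transpositions from each of the two subcubes containing $\mathbf s$. Hence, after averaging over the conditioning,

$$\Pr(\mathbf s\in\mathcal B^+)\le\varepsilon+2\varepsilon+2\varepsilon.$$

For a subset $\mathcal A$ of the box, let $\Psi_h\mathcal A$ be its neighborhood of radius $1$ in coordinate $h$. If tuple $h$ is selected, let $\Phi_h\mathcal A$ be the union of the lines in direction $h$ that meet $\mathcal A$; otherwise let $\Phi_h\mathcal A=\mathcal A$. On a line that $\mathcal A$ meets but does not fill, $\Psi_h$ adds at least one point, and $\Phi_h$ adds at most one in expectation. Thus $\mathbb E|\Phi_h\mathcal A|\le|\Psi_h\mathcal A|$.

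Operators on different coordinates commute. Replacing them one at a time gives

$$\mathbb E\,\Big|\Big(\prod_h\Phi_h\Big)\mathcal B\Big|\le\Big|\Big(\prod_h\Psi_h\Big)\mathcal B\Big|=|\mathcal B^+|.$$

So, with probability at least $1-5\varepsilon$, no modification of $\mathbf s$ on the selected coordinates lies in $\mathcal B$. Comparing the states $0$ and $r-1$ on any subset of these coordinates proves **(S)**.

For $m\in[1:n]$, let the *coin* $(\tau,m)$ equal $1$ if the $m$-th tuple of type $\tau$ is selected. This has probability $p_\tau/r\ge e^{-11\lambda_\tau^2}$. If that tuple does not exist, use an independent coin with the same bias. The picks and coins form a product space, in which the event in **(S)** is a set $\mathcal D$ of probability at least $1-5\varepsilon$.

**Step 3: The given cycles.** Let $U_\tau$ be the number of given cycles of type $\tau$, and put

$$Q_\tau=\Big\lfloor e^{-12\lambda_\tau^2}\min_{C_k\in\tau}|C_k|\Big\rfloor,\qquad m_\tau=\max\{0,U_\tau-Q_\tau\}.$$

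Call $m_\tau$ of these cycles *extra*, and the others *regular*.

Conjugate the product of the regular cycles by an independent uniform permutation that preserves the cells. On a resulting cycle of type $\tau$, let $v$ be the smallest class of $\tau$. Put $v=a$ elsewhere. Bound the weights in Lemma 3 by $e^{(\lambda_\tau+1)^2/2}$ and $e^{1/2}$, respectively. In each cell, these bounds average to at most

$$e^{1/2}+\sum_{\lambda\ge1}4^\lambda e^{-12\lambda^2+(\lambda+1)^2/2}<2.$$

By **F3** and Lemmas 3 and 4, the product of the regular cycles is cheap.

Now fix a set $\Delta$ of types. By (5), the cycles owned by $i$ contribute at most $3\Lambda_i/4$ to $\sum_{\tau\in\Delta}36\lambda_\tau^2U_\tau$. They contribute nothing unless some $\tau\in\Delta$ is inner for $i$, and such a type has $12\lambda_\tau^2\le\Lambda_i/4$. By independence and (6),

$$\mathbb E\exp\Big(\sum_{\tau\in\Delta}36\lambda_\tau^2U_\tau\Big)\le\prod_i\Big(1+\sum_{\tau\in\Delta}e^{-12\lambda_\tau^2}\,\mathbb E\big[e^{\Lambda_i}\mathbb 1\{\tau\text{ is inner for }i\}\big]\Big)\le\exp\sum_{\tau\in\Delta}(Q_\tau+1).$$

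If $m_\tau\ge1$, then $36\lambda_\tau^2U_\tau\ge21\lambda_\tau^2m_\tau+3\lambda_\tau^2+Q_\tau+1$. Therefore,

$$\mathbb E\prod_{\tau\in\Delta}\mathbb 1\{m_\tau\ge1\}\,e^{21\lambda_\tau^2m_\tau}\le\prod_{\tau\in\Delta}e^{-3\lambda_\tau^2}.\tag{8}$$

For each $\tau$ with $m_\tau\ge1$, make one request $\gamma_\tau$ in the space of Step 2. It asks that all labels of the extra cycles of type $\tau$ pick $\tau$, and that the coins $(\tau,1),\dots,(\tau,m_\tau)$ equal $1$. These requests are disjoint, and

$$\frac{4^{|\gamma_\tau|}}{\Pr(\gamma_\tau)}\le\big(4^{r+1}\,8^{r\lambda_\tau}\,e^{11\lambda_\tau^2}\big)^{m_\tau}\le e^{21\lambda_\tau^2m_\tau}.$$

Hence $Z_T\le2^{-|T|}\prod_{\tau\in\Delta}e^{21\lambda_\tau^2m_\tau}$, where $\Delta$ is the set of types whose requests meet $T$. Every possible $\Delta$ arises by choosing at most one type for each coordinate in $T$: a type containing the cell of that label, or the type of that coin. Summing (8) over these choices gives

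$$\mathbb EZ_T\le2^{-|T|}\Big(1+\sum_{\lambda\ge1}4^\lambda e^{-3\lambda^2}\Big)^{|T|}\le1.$$

By Lemma 1, with probability at least $1-10\varepsilon$, two points of $\mathcal D$ together satisfy all requests. A point that satisfies $\gamma_\tau$ has at least $m_\tau$ selected tuples of type $\tau$. Two families of disjoint increasing cycles with the same multiset of types are conjugate by a permutation that preserves the cells. By **(S)** and Lemma 4, the product of the extra cycles is cheap. ■

## Appendix C: Proof of Lemma 7

**Step 1: Two kinds of full intervals.** First, $\langle t(i),w(i)\rangle$ is full for every $i$. Suppose that $p=t(i)<q=w(i)$; the opposite case is symmetric. The $q$ labels of rank at most $q$ have targets at most $p$. For $m\in[p+1:q]$, the $m$-th smallest of them is at least $m$, so its hop contains $[p:m]$.

Second, let $F(m)=|\{i\le m:w(i)>m\}|$, which also equals $|\{i>m:w(i)\le m\}|$. We claim that

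$$I=[m-s+1:m+s]\ \text{ is full whenever }\ 1\le s\le\lceil F(m)/3\rceil.\tag{9}$$

Let $c_0=t(w^{-1}(m))$. At least $F(m)-s+1\ge2s-1$ labels $i\le m-s+1$ have $w(i)>m$, and hence $t(i)\ge c_0$. Likewise, at least $2s-1$ labels $i\ge m+s$ have $t(i)\le c_0$. Take $c$ to be the point of $I$ nearest to $c_0$. Use the first set of labels for the points to the left of $c$, and the second for the points to its right.

**Step 2: Local permutations are cheap.** Cut $[1:n]$ into *components* at the $m$ with $F(m)=0$. The permutation $w$ preserves each component. Put $f=\max\{F,4\}$, and divide each component from left to right into *blocks*. The block starting at $m+1$ has $\lfloor f(m)/2\rfloor$ labels, unless the component ends earlier.

The function $f$ changes by at most $1$ per step, so it varies by a bounded factor on a run $J$ of at most $34$ blocks of a component. At the interior cuts of $J$ we have $F\ge f/4$, which is at least a constant multiple of $|J|$.

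Let $s$ be the minimum of $\lceil F/3\rceil$ over these cuts. By (9), either $J$ is full, or it is covered by boundedly many full subintervals of length $2s$ with consecutive overlaps of at least $s$. By **F2** and Lemma 6, any random element of $\prod_J\mathrm{Sym}(J)$, over disjoint runs $J$, is cheap.

Call $\pi$ *local* if it preserves the components and moves every label by at most $17$ blocks. At every $34$th block boundary, let an involution $\iota$ exchange the labels that $\pi$ moves across to the right with those that it moves across to the left. Each of $\iota$ and $\pi\iota$ acts within disjoint runs of at most $34$ blocks. Hence local permutations are cheap.

**Step 3: Reduction to monotone cycles.** For every $i$, draw an edge from the block of $i$ to the block of $w(i)$. By **F4**, color the labels with two colors so that each color gives a balanced graph and has at most $\lceil b/2\rceil$ labels in a block of size $b$.

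Let $V_h$ be the image under $w$ of color $h$. By balance, some permutation $\rho$ that preserves the blocks maps color $h$ onto $V_h$ for both $h$. Then $w=w_1w_2\rho$, where $w_h$ is supported on $V_h$ and $w_h(\rho(i))=w(i)$ for $i$ of color $h$. Since $\rho$ is local, it suffices by symmetry to treat $w_1$.

Say that $i$ *passes* a block if that block lies strictly between those of $i$ and $w(i)$. A passed block is not the last in its component. If it starts at $m+1$ and has size $b\ge2$, it is passed by at most $2F(m)\le4b+2\le16\lfloor b/2\rfloor$ labels. Applying **F4** four times, split the labels of color $1$ that pass some block into $16$ batches, each passing every such block at most $\lfloor b/2\rfloor$ times.

For each $i$ in a batch, choose one point outside $V_1$ in every block that $i$ passes, with all choices distinct within the batch. On these points and $w(i)$, form the monotone cycle that sends $w(i)$ to the chosen point nearest to $i$. It moves its other points by one block. Let $\gamma_j$ be the product of the disjoint cycles of batch $j$.

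The point $w(i)$ belongs to no cycle other than that of $i$. Thus, in $\gamma_{16}\cdots\gamma_1w_1$, the label $\rho(i)$ is first sent to $w(i)$ and is later returned to a block adjacent to its own. All other moves are by at most one block per factor. So this product is local, and it remains to show that each $\gamma_j$ is cheap.

**Step 4: Cutting the cycles.** Partition $[1:n]$ from left to right into full intervals, each as long as possible. Any full interval meets at most two parts, since it cannot contain a whole part together with the next label.

The cycle of $i$ lies in $\langle i,w(i)\rangle\subseteq H_i\cup\langle t(i),w(i)\rangle$. A cycle can be cut by the identity

$$(j_1\cdots j_r)=(j_1\cdots j_s)(j_s\,j_{s+1})(j_{s+1}\cdots j_r).$$

Cut the cycle of $i$ where it leaves $H_i$. Inside $H_i$, cut it at the boundaries of all special cells of $i$. By Step 1, the portion outside $H_i$ meets at most two parts of the partition, and we cut it between them.

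This writes each cycle as a product of boundedly many factors, each of one of four kinds:

1. a transposition between adjacent blocks;
2. a cycle within a cell;
3. a monotone cycle whose span is inner for $i$;
4. a cycle within a part of the partition.

Take the factors in a given position and of a given kind from all cycles of the batch. Their supports are disjoint. Their product is cheap by Step 2, Lemma 4, Lemma 5 or Lemma 6, respectively. Hence $\gamma_j$ is cheap. ■

## Appendix D: Proof of Lemma 8

**Step 1: Groups.** For $W_s=[k_0:k_1]$, divide $\{i:k(Y_i)\in W_s\}$ into at most $22$ ordered *groups*, according to the cell that contains $i$. There is one group for each cell index in $[k_0-3:k_1+3]$, one for all smaller indices, and one for all larger indices.

All hops in the far left group contain the first label of $C_{k_0-3}$. All hops in the far right group contain the last label of $C_{k_1+3}$. By **(H)** and Lemma 4, every random permutation that acts within the groups is cheap.

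**Step 2: Exchanges between two groups.** Fix group numbers $g<g'$. Let $\nu_s$ be the largest $\nu$ such that, for the window $W_s$, some $\nu$ labels of group $g$ all have larger observations than some $\nu$ labels of group $g'$. We claim that any random product of disjoint transpositions between these groups, with at most $\nu_s$ of them for each $s$, is cheap.

Realize the $Y_i$ as the values at time $1$ of independent Brownian motions started at the $x_i$. Fix a possible value $\alpha$ of the map that records which $W_s$, if any, contains each $k(Y_i)$. This value determines the groups. Run time forward. Whenever an unmatched label of group $g$ meets an unmatched label of group $g'$ from the same window, match them.

For fixed $\alpha$, the time at which a given pair is matched is a stopping time. By the strong Markov property, exchanging the two paths after that time preserves their joint law with the other paths. The exchange also preserves the matching, and it preserves the event that $\alpha$ is the true value.

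Thus, given the true $\alpha$ and its matching, the law of $\mathbf Y$ is invariant under every matched transposition. By Lemma 2, all products of matched transpositions have norm at most $2\ell$ with probability at least $1-2\varepsilon$.

In the two sets of labels that define $\nu_s$, every path from one set meets every path from the other. So one of the two sets is entirely matched, and window $s$ has at least $\nu_s$ matched pairs. The given product is therefore conjugate to a product of matched transpositions, by a permutation that acts within the groups. Step 1 completes the claim.

**Step 3: Decomposing $\rho$.** For each $i\in B_s$, draw an edge from the group of $i$ to the group of $\rho(i)$. This graph is balanced, so its edges split into simple directed cycles. Up to a permutation within the groups, $\rho$ is then a product of disjoint cycles with at most one label per group. Each has a *pattern* $\theta$, a cyclic permutation of a subset of the group numbers. If $i$ is its label in group $g$, then $\rho(i)$ lies in group $\theta(g)$. There are boundedly many patterns, and we treat them one at a time.

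Suppose that $\theta$ occurs $\nu$ times in window $s$, and that $g<g'$ and $\theta(g)>\theta(g')$. The corresponding $\nu$ labels $i$ of group $g$ and $\nu$ labels $j$ of group $g'$ all satisfy $i<j$ and $\rho(i)>\rho(j)$. Hence $u(i)>u(j)$, and consistency gives $Y_i>Y_j$. Thus $\nu\le\nu_s$ for this pair of groups.

Finally, bubble sort expresses $\theta$ as the product, in a suitable order, of the transpositions $(g\,g')$ over its inversions. The product of all cycles with pattern $\theta$ is therefore a bounded product of permutations covered by Step 2. ■

## References

[1] M. Jeong, M. Cardone, and A. Dytso, "On the ranking recovery from noisy observations up to a distortion," in *Proc. IEEE International Symposium on Information Theory (ISIT)*, 2022.

[2] M. Jeong, A. Dytso, M. Cardone, and H. V. Poor, "Recovering data permutations from noisy observations: The linear regime," *IEEE Journal on Selected Areas in Information Theory*, vol. 1, no. 3, pp. 854–869, 2020.

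[3] M. Jeong, A. Dytso, and M. Cardone, "Retrieving data permutations from noisy observations: High and low noise asymptotics," in *Proc. IEEE International Symposium on Information Theory (ISIT)*, 2021.

[4] M. L. Eaton, "Some optimum properties of ranking procedures," *Annals of Mathematical Statistics*, vol. 38, no. 1, pp. 124–137, 1967.

[5] M. Hollander, F. Proschan, and J. Sethuraman, "Functions decreasing in transposition and their applications in ranking problems," *Annals of Statistics*, vol. 5, no. 4, pp. 722–733, 1977.

[6] P. Diaconis, *Group Representations in Probability and Statistics*. Institute of Mathematical Statistics, 1988.

[7] M. H. DeGroot, P. I. Feder, and P. K. Goel, "Matchmaking," *Annals of Mathematical Statistics*, vol. 42, no. 2, pp. 578–593, 1971.

[8] P. K. Goel, "On re-pairing observations in a broken random sample," *Annals of Statistics*, vol. 3, no. 6, pp. 1364–1369, 1975.

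[9] Z. Fan, T. L. H. Wee, and K. Y. Yang, "Bayesian inference of planted matchings: Local posterior approximation and infinite-volume limit," *arXiv:2603.08542*, 2026.

[10] C. Gao, "Phase transitions in approximate ranking," *arXiv:1711.11189*, 2017.

[11] E. Greenshtein and Y. Ritov, "Asymptotic efficiency of simple decisions for the compound decision problem," *arXiv:0802.1319*, 2008.

[12] A. Weinstein, "On the minimum attainable risk in permutation invariant problems," *arXiv:2110.06250*, 2021.

[13] C. Li, "On $p$-spread measures," *arXiv:2609.08967*, 2026.

[14] E. Friedgut, "On the measure of intersecting families, uniqueness and stability," *Combinatorica*, vol. 28, no. 5, pp. 503–528, 2008.

[15] C. McDiarmid, "Clutter percolation and random graphs," *Mathematical Programming Study*, vol. 13, pp. 17–25, 1980.

[16] S. Karlin and J. McGregor, "Coincidence probabilities," *Pacific Journal of Mathematics*, vol. 9, no. 4, pp. 1141–1164, 1959.

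[17] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.
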